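# Sharp Convergence Rates for qEUBO in Preferential Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferential Bayesian optimization (PBO) searches for a decision maker's favorite option by asking her to choose among $q$ alternatives at a time. This work determines convergence rates for the expected utility of the best option (qEUBO) acquisition function. Astudillo et al. (2023) proved that its Bayesian simple regret is $o(1/n)$ for finitely many alternatives and $q=2$, under three regularity assumptions. We show that one of these assumptions already gives exponential convergence, and we extend this result to every $q$. We then treat Gaussian priors with logistic responses, which those assumptions exclude. On a finite set, the regret is $\Theta(1/n)$, and no policy has a better order. On a cube of any dimension, under any Matérn or squared exponential prior and for every $q$, the regret is of order $n^{-1/2}$, from above and below, up to logarithmic factors. For Matérn smoothness at most two, the lower bound holds for every policy.

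## 1 INTRODUCTION

Bayesian optimization (BO) uses a probabilistic model to decide where to evaluate an expensive objective. When the objective is a person's utility, numerical evaluations are rarely available. A decision maker (DM) can, however, say which of several options she prefers. Preferential Bayesian optimization (PBO) works from such answers, choosing each query by maximizing an acquisition function (AF).

A widely used AF is qEUBO, the posterior expected utility of the best option in the query. Astudillo et al. (2023) showed that it is one-step Bayes optimal without noise and that its Bayesian simple regret after $n$ noisy queries is $o(1/n)$. Their convergence theorem requires a finite domain, pairwise queries, and answers whose probability of being correct is bounded away from $1/2$. It therefore does not cover the model of their experiments, a Gaussian process (GP) on a continuous domain with logistic responses.

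We strengthen that theorem in its own setting and determine the rate in the GP model.

**Contributions** We prove the following.

- On a finite domain, qEUBO satisfies an explicit regret bound for every integrable prior and every $q$. Under just one of the three earlier assumptions, this improves $o(1/n)$ to $e^{-\Omega(n)}$.
- On a finite domain with a Gaussian prior and logistic responses, qEUBO attains the optimal order $1/n$.
- On $[0,1]^d$ with a Matérn or squared exponential prior and logistic responses, its regret is at most $n^{-1/2}$ times a power of $\log n$.
- The exponent $1/2$ is exact for qEUBO under all these priors. For Matérn smoothness $\nu\le2$, qEUBO is within logarithmic factors of the fully sequential Bayes optimal policy.

## 2 RELATED WORK

Lin et al. (2022) introduced the AF for $q=2$. Viappiani and Boutilier (2010) had earlier related optimal recommendation sets to optimal queries. The closest result to ours is Theorem 3 of Astudillo et al. (2023). Our Lemma A.1 adapts two of their lemmas, after which we replace their entropy argument by a stopping argument. Wu and Gardner (2026) compute the exact preferential knowledge gradient and observe empirically that EUBO's queries collapse around the estimated maximizer. Our lower bound for smooth priors quantifies the cost of such concentration. We know of no earlier convergence rate for qEUBO on a continuous domain.

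Other PBO algorithms have guarantees for utilities of bounded reproducing kernel Hilbert space (RKHS) norm (Xu et al., 2024; Pásztor et al., 2024; Kayal et al., 2025; Ben Yahmed et al., 2026). For Matérn kernels, the bound of Kayal et al. corresponds to simple regret $\widetilde O(n^{-\nu/(2\nu+d)})$. Our exponent does not deteriorate with dimension. The two guarantees are not logically comparable, since ours averages over GP sample paths.

Our work also draws on standard BO. Bull (2011) analyzes expected improvement by comparing regret with the AF and counting uncertain queries. Scarlett (2018), Iwazaki (2025), and Takeno and Iwazaki (2026) sharpen regret bounds for sufficiently smooth GPs by restricting attention to the near-optimal region. Grill et al. (2018) count the near-optimal points of Brownian motion. We use this localization idea, the determinant argument of Srinivas et al. (2010), and the projection bound of Vakili et al. (2021). In our problem the posterior is not Gaussian, only utility differences can be learned, and all $q$ alternatives are chosen jointly.

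Finally, Komiyama et al. (2021) establish a $1/n$ Bayesian rate for best-arm identification from direct rewards. The principle that small cumulative regret limits simple regret appears in Bubeck et al. (2011).

## 3 PROBLEM SETTING

The space of alternatives $\mathbb X$ is either finite or $[0,1]^d$. The utility $f:\mathbb X\to\mathbb R$ is continuous and is drawn from a known prior. We write $f^*=\max f$ and $\|f\|_\infty=\max|f|$, and assume $\mathbf E\|f\|_\infty<\infty$.

A query is a tuple $X=(x_1,\dots,x_q)\in\mathbb X^q$, with $q\ge2$. Given $f$ and the past, the response $r(X)$ equals $i$ with a known probability $L_i(f(X))$. The *logistic likelihood* with noise level $\lambda>0$ is
$$L_i(f(X))=\frac{\exp(f(x_i)/\lambda)}{\sum_j\exp(f(x_j)/\lambda)}.$$

Let $\mathbf E_t$ and $\mathbf P_t$ refer to the exact posterior after $t$ queries, and let $\mu_t(x)=\mathbf E_tf(x)$. The recommendation is $\hat x_t\in\arg\max\mu_t$, and the Bayesian simple regret is
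$$R_t=\mathbf E[f^*-f(\hat x_t)].$$
The qEUBO policy selects a maximizer $X_{t+1}$ of
$$\mathrm{qEUBO}_t(X)=\mathbf E_t\max_if(x_i).$$
Ties may be broken arbitrarily. By conditioning on any independent randomization, we may assume that all policies are deterministic.

## 4 CONVERGENCE ANALYSIS OF qEUBO

### 4.1 Finite Domains

Let $|\mathbb X|=K\ge2$. The earlier $o(1/n)$ theorem takes $q=2$ and assumes that:

1. distinct alternatives almost surely have distinct utilities;
2. the DM chooses a best alternative in each query with probability at least $a>1/2$;
3. under every posterior, $\mathbf E_t(f(x)-f(y))^+$ is within fixed constant factors of $\mathbf P_t(f(x)>f(y))$.

We call $\gamma_{xy}=\gamma_{yx}\in[0,1]$ a *margin* for the pair $\{x,y\}$ if, almost surely,
$$L_i(f(X))-L_j(f(X))\ge\gamma_{xy}$$
whenever $\{x_i,x_j\}=\{x,y\}$ and $f(x_i)>f(x_j)$. A margin may depend on $f$.

**Theorem 1.** *Suppose every pair has a margin, and let $m=\lfloor n/\binom K2\rfloor$. For every prior and every $q\ge2$, qEUBO satisfies*
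$$R_n\le(K-1)\sum_{\{x,y\}}\mathbf E\Big[|f(x)-f(y)|\,(1-\gamma_{xy}^2)^{m/2}\Big].\tag{1}$$
*In particular, for $q=2$, Assumption 2 alone implies*
$$R_n\le K^3\,\mathbf E\|f\|_\infty\,\big(4a(1-a)\big)^{m/2}.\tag{2}$$
*Conversely, if all response probabilities are at least $b>0$, every policy has $R_n\ge b^nR_0$.*

Thus a constant positive margin gives exponential convergence for every $q$, and faster than exponential convergence is impossible in general. By dominated convergence, (1) also gives consistency whenever unequal utilities have positive margins.

Under a Gaussian prior with logistic responses, margins can be arbitrarily small. The next result shows that $o(1/n)$ is then unattainable and that (1) still has the right order.

**Theorem 2.** *Suppose $\mathbb X$ is finite, the prior is Gaussian with positive definite covariance, and the likelihood is logistic. For every $q\ge2$, there are $c,C>0$ such that, for all large $n$, qEUBO has $R_n\le C/n$ and every policy has $R_n\ge c/n$.*

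Both theorems are proved in Section A.

### 4.2 Continuous Domains

Now let $\mathbb X=[0,1]^d$, and let $f$ be a GP with constant mean and covariance
$$k(x,y)=\int e^{i\omega\cdot(x-y)}S(\omega)\,d\omega,$$
where $S$ is even. We call the prior *Matérn with smoothness $\nu>0$* if $S(\omega)$ is within constant factors of $(1+|\omega|^2)^{-\nu-d/2}$. We call it *squared exponential* if $S$ is a positive multiple of a nondegenerate centered Gaussian density. Both definitions allow arbitrary length scales.

**Theorem 3.** *Suppose the prior is Matérn with any $\nu>0$, or squared exponential, and the likelihood is logistic. For every $d\ge1$ and $q\ge2$, there is $C$ such that qEUBO satisfies, for all large $n$,*
$$R_n\le\frac1n\sum_{t<n}R_t\le\frac{(\log n)^C}{\sqrt n}.$$

The main difficulty is that regret concerns the best of infinitely many alternatives, while the AF examines only $q$. We show that polylogarithmically many challengers to $\hat x_t$ account for essentially all the posterior regret. We then show that each query contains a pair that is near-optimal on the scale of its own uncertainty. Such pairs lie close to a space of small dimension, which limits how long they can remain uncertain.

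**Theorem 4.** *In the setting of Theorem 3, there are $c,C>0$ such that the following hold for all large $n$.*

*(a) For a Matérn prior with $\nu\le2$, every policy has $R_n\ge c\,n^{-1/2}(\log n)^{-6}$.*

*(b) For a Matérn prior with $\nu>2$, or a squared exponential prior, qEUBO has $R_n\ge n^{-1/2}(\log n)^{-C}$.*

These two theorems are proved in Section B.

## 5 CONCLUSION

This work identifies three regimes for qEUBO. Its regret decays exponentially on finite domains with a constant margin. With Gaussian priors and logistic responses, it has order $1/n$ on finite domains, and order $n^{-1/2}$ up to logarithms for the standard kernels on a cube.

We have not optimized the dependence on $K$ in Theorem 1 or the powers of $\log n$, which depend on the dimension and kernel. The analysis assumes known hyperparameters, exact inference, and exact maximization of the AF. Extending it to approximate posteriors is a natural next step.

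## References

- Astudillo, Lin, Bakshy, Frazier (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*.
- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Bubeck, Munos, Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.* 412.
- Bull (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
- Grill, Valko, Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- Kayal et al. (2025). Bayesian optimization from human feedback: Near-optimal regret bounds. arXiv:2505.23673.
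- Komiyama, Ariu, Kato, Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- Lin, Astudillo, Frazier, Bakshy (2022). Preference exploration for efficient Bayesian optimization with multiple outcomes. *AISTATS*.
- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Pásztor, Kassraie, Krause (2024). Bandits with preference feedback: A Stackelberg game perspective. *NeurIPS*.
- Pollack, Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316.
- Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
- Takeno, Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
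- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Viappiani, Boutilier (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NeurIPS*.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- Wu, Gardner (2026). Knowledge gradient for preference learning. arXiv:2601.22335.
- Xu et al. (2024). Principled preferential Bayesian optimization. *ICML*.

## A PROOFS OF THEOREMS 1 AND 2

In all proofs, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the prior, domain, likelihood, and $q$, but not on $n$. For the logistic likelihood, we rescale $f$ so that $\lambda=1$. Define
$$\rho_t=\mathbf E_tf^*-\mu_t(\hat x_t),\qquad G_t=\max_X\mathrm{qEUBO}_t(X)-\mu_t(\hat x_t).$$
Then $0\le G_t\le\rho_t$ and $R_t=\mathbf E\rho_t$. Since $\max\mu_t$ is a submartingale, $\rho_t$ is a supermartingale and $R_t$ is nonincreasing.

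### A.1 Proof of Theorem 1

**Lemma A.1.** *Let $q'=\min(q,|\mathbb X|)$. Let $X_{t+1}$ maximize $\mathrm{qEUBO}_t$, and let $y_t$ be an entry of $X_{t+1}$ with the largest posterior mean.*

*(a) For every $x$, $G_t\ge\mathbf E_t(f(x)-f(\hat x_t))^+$.*

*(b) If $G_t>0$, some entry $z\ne y_t$ satisfies*
$$\mathbf E_t(f(y_t)-f(z))^+\ge\mathbf E_t(f(z)-f(y_t))^+\ge\frac{G_t+\mu_t(\hat x_t)-\mu_t(y_t)}{q'-1}.$$

*(c) If $|\mathbb X|=K<\infty$, then $G_t\ge(q'-1)\rho_t/(K-1)$.*

*Proof.* For (a), consider the query $(\hat x_t,x,\dots,x)$.

For (b), the first inequality follows from $\mu_t(y_t)\ge\mu_t(z)$. For the second, take posterior expectations in
$$\max_if(x_i)-f(y_t)\le\sum_z(f(z)-f(y_t))^+,$$
where the sum is over the at most $q'-1$ distinct entries other than $y_t$.

For (c), form a query from $\hat x_t$ and a uniformly random set of $q'-1$ other alternatives, repeating entries if needed. For each $f$, it contains a maximizer with probability at least $(q'-1)/(K-1)$, and its best utility is always at least $f(\hat x_t)$. Average over the posterior. ∎

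**Theorem A.1 (Theorem 1).** *Under the respective hypotheses, qEUBO satisfies (1) and (2), and every policy satisfies $R_n\ge b^nR_0$.*

*Proof.* For a pair $e=\{x,y\}$, let
$$B_t(e)=\min\{\mathbf E_t(f(x)-f(y))^+,\ \mathbf E_t(f(y)-f(x))^+\}.$$
If $\rho_t>0$, Lemma A.1 provides a pair $e_t$ in $X_{t+1}$, known at time $t$, with $\rho_t\le(K-1)B_t(e_t)$.

Let $N_t(e)$ count the queries among the first $t$ that contain $e$. Let $\tau$ be the first $t\ge0$ at which $\rho_t=0$ or $N_t(e_t)\ge m$. Every round before $\tau$ increases a counter that is below $m$, so $\tau\le m\binom K2\le n$. Optional stopping gives
$$R_n\le\mathbf E\rho_\tau\le(K-1)\sum_e\mathbf E\big[B_\tau(e)\mathbf 1\{N_\tau(e)\ge m\}\big].\tag{3}$$

Fix $e=\{x,y\}$. In each of the first $m$ queries containing $e$, let $i$ and $j$ be the first positions of $x$ and $y$, and record $\mathbf 1\{r=i\}-\mathbf 1\{r=j\}$. Let $Y_t$ be the sum recorded by time $t$. Consider the vote that selects $x$ if $Y_\tau>0$ and $y$ otherwise.

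Let $W_e$ be the event that $N_\tau(e)\ge m$ and the vote selects the strictly worse alternative. The vote is known at time $\tau$, so
$$B_\tau(e)\mathbf 1\{N_\tau(e)\ge m\}\le\mathbf E_\tau\big[|f(x)-f(y)|\mathbf 1_{W_e}\big].\tag{4}$$

Condition on $f$ and suppose $f(x)>f(y)$. For $u\ge0$ and $|z|\le1$, convexity gives $e^{-uz}\le\cosh u-z\sinh u$. Hence
$$e^{-uY_t}(\cosh u-\gamma_{xy}\sinh u)^{-\min(N_t(e),m)}$$
is a nonnegative supermartingale starting at one. Since $Y_\tau\le0$ on $W_e$,
$$\mathbf P(W_e\mid f)\le\inf_{u\ge0}(\cosh u-\gamma_{xy}\sinh u)^m=(1-\gamma_{xy}^2)^{m/2}.$$
If $f(y)>f(x)$, use $-Y_t$ instead. Together with (3) and (4), this proves (1). Under Assumption 2, we may take $\gamma_{xy}=2a-1$, which gives (2).

For the converse, the response sequence $(1,\dots,1)$ has probability at least $b^n$ given $f$, and it produces a fixed recommendation $x$. Thus $R_n\ge b^n\mathbf E[f^*-f(x)]\ge b^nR_0$. ∎

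### A.2 Proof of Theorem 2

**Lemma A.2.** *Suppose $f=f_0+g$, where $f_0$ and $g$ are independent continuous GPs and $g$ is centered. Under logistic responses, every policy satisfies*
$$R_n\ge\mathbf E\Big[\big(\mathbf E[f^*\mid f_0]-\max f_0-\sqrt n\,\mathbf E\|g\|_\infty^2\big)^+\Big].$$

*Proof.* Fix $f_0$ and $g$. Let $p$ and $p'$ be the response distributions for one query under $f_0$ and $f_0+g$. By Hoeffding's lemma,
$$\mathrm{KL}(p\|p')=\log\sum_ip_ie^{g(x_i)}-\sum_ip_ig(x_i)\le\|g\|_\infty^2/2.$$
By the chain rule and Pinsker's inequality, the two laws of the first $n$ responses are within total variation distance $\sqrt n\|g\|_\infty/2$. The corresponding expectations of $g(\hat x_n)$ therefore differ by at most $\sqrt n\|g\|_\infty^2$.

When responses are generated from $f_0$, the recommendation is independent of $g$. Averaging over $g$ gives $\mathbf E[g(\hat x_n)\mid f_0]\le\sqrt n\,\mathbf E\|g\|_\infty^2$. The claim follows because $f_0(\hat x_n)\le\max f_0$ and conditional regret is nonnegative. ∎

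**Theorem A.2 (Theorem 2).** *In the finite Gaussian logistic model, qEUBO has $R_n\le C/n$ and every policy has $R_n\ge c/n$, for large $n$.*

*Proof.* Fix $x\ne y$ and let $D=f(x)-f(y)$. If $x_i$ is the better of the two and $x_j$ the worse, then $L_i-L_j=L_j(e^{|D|}-1)$. Hence $\gamma=q^{-1}e^{-2\|f\|_\infty}|D|$ is a margin.

On $\{|D|>1\}$, we have $|D|e^{-m\gamma^2/2}\le2q^2e^{4\|f\|_\infty}/m$. For the remaining event, write $f=f_1+Dv$, where $v$ is deterministic and $f_1$ is Gaussian and independent of $D$. Since $D$ has a bounded density,
$$\mathbf E\big[|D|e^{-m\gamma^2/2}\mathbf 1\{|D|\le1\}\mid f_1\big]\le C\int|z|\exp\big(-cmz^2e^{-4\|f_1\|_\infty}\big)dz\le\frac{Ce^{4\|f_1\|_\infty}}m.$$
Both bounds are integrable, so (1) gives $R_n\le C/n$.

For the lower bound, fix $x$ and let $\xi$ be standard normal. For small $\epsilon$, positive definiteness allows the decomposition $f=f_0+g$ with $g=\epsilon\xi\mathbf 1_{\{x\}}$, where the covariance of $f_0$ stays uniformly positive definite. The event
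$$\big|f_0(x)-\max_{y\ne x}f_0(y)\big|\le\epsilon$$
then has probability at least $c\epsilon$. On it, $\mathbf E[f^*\mid f_0]-\max f_0\ge c_0\epsilon$, where $c_0=\mathbf E(\xi-1)^+$. Lemma A.2 with $\epsilon=c_0/(2\sqrt n)$ gives $R_n\ge c/n$. ∎

## B PROOFS OF THEOREMS 3 AND 4

We take the prior mean to be zero, which changes neither responses nor regret. Fix a sufficiently large $n$, and set
$$\ell=\log n,\qquad\delta=n^{-4}.$$
When $M\ge\ell$, constant factors are absorbed into $M^C$. A *dyadic* number is an integer power of two.

We use the following published facts.

- **(F1)** Linear images of log-concave distributions are log-concave. A real log-concave variable $D$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\mathbf P(|D-\mathbf ED|>u\sigma)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5).
- **(F2)** If $\theta$ has density proportional to $e^{-U}$ on a convex set and $\nabla^2U\succeq A\succ0$ there, then $\operatorname{Var}\langle\psi,\theta\rangle\le\langle\psi,A^{-1}\psi\rangle$ (Brascamp and Lieb, 1976).
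- **(F3)** For $N,p\ge1$, any $N$ real polynomials of degree at most $p$ in $d$ variables realize at most $(CNp)^d$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).
- **(F4)** For a continuous GP on $\mathbb X$, $\|f\|_\infty$ has all exponential moments (Fernique's theorem). Adding an element of its RKHS gives an equivalent law (the Cameron–Martin theorem).

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$, and let $\phi(x)=k(x,\cdot)$. Up to a constant factor, $\|v\|^2=\int|\hat v|^2/S$. The map $\phi(x)\mapsto e^{i\omega\cdot x}$ identifies $\mathcal H$ isometrically with the Hermitian-symmetric functions in $L^2(S)$.

Since $S$ has a finite moment of positive order, $\|\phi(x)-\phi(y)\|\le C|x-y|^\alpha$ for some $\alpha\in(0,1]$. By Kolmogorov's continuity theorem, $f$ has an integrable Hölder norm. We can therefore fix a grid $\mathbb X'\subset\mathbb X$ with
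$$|\mathbb X'|\le n^C,\qquad\mathbf E\big[f^*-\max_{\mathbb X'}f\big]\le\delta^7.\tag{5}$$

Writing $X_m=(x_{m1},\dots,x_{mq})$ and $\psi_{mij}=\phi(x_{mi})-\phi(x_{mj})$, define
$$V_t=I+\sum_{m\le t}\sum_{i<j}\psi_{mij}\otimes\psi_{mij},\qquad s_t(x,y)=\|V_t^{-1/2}(\phi(x)-\phi(y))\|.$$
The metric $s_t$ is bounded by a constant. Finally, set
$$\beta_t=11q\exp(4\mathbf E_t\|f\|_\infty),\qquad\Lambda_t=\beta_t\ell^2.$$
Jensen's inequality, Doob's maximal inequality, and (F4) give, for every fixed $p>0$,
$$\mathbf E\max_{t\le n}\Lambda_t^p\le C_p\ell^{2p}.\tag{6}$$

### B.1 Proof of Theorem 3

The first lemma supplies the properties of the posterior that replace Gaussianity.

**Lemma B.1.** *Fix a history of length $t$ and points $x\ne y$. Let $D=f(x)-f(y)$, let $\sigma$ be its posterior standard deviation, and let $s=s_t(x,y)$.*

*(a) We have $\sigma\le\min(C,\beta_ts)$ and $\mathbf P_t(|D-\mathbf E_tD|>u\sigma)\le e^{1-u}$.*

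*(b) The posterior density of $D$ is at most $1/s$.*

*(c) We have $\mathbf E_t(D+s/\ell)^+\le C(\mathbf E_tD^++\delta)$.*

*Proof.* Work in the finite-dimensional span of the features of $x$, $y$, and the queried points. At those points, $f(z)=\langle\theta,\phi(z)\rangle$, where $\theta$ is standard Gaussian under the prior. Its posterior density is proportional to $e^{-U}$, with
$$\nabla^2U=I+\sum_{m\le t}\sum_{i<j}L_i(f(X_m))L_j(f(X_m))\,\psi_{mij}\otimes\psi_{mij}.$$
Thus $I\preceq\nabla^2U\preceq V_t$. Facts (F1) and (F2) give the tail bound and $\sigma\le C$.

Consider the convex set of $\theta$ on which $|f|\le2\mathbf E_t\|f\|_\infty$ at all queried points. It has posterior probability at least $1/2$. On it, each response probability is at least $11/\beta_t$, so $\nabla^2U\succeq(11/\beta_t)^2V_t$. By (F2), the standard deviation of $D$ conditional on this set is at most $w=\beta_ts/11$.

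Chebyshev's inequality now gives an interval of length $4w$ that contains $D$ with posterior probability at least $3/8$. By (F1), $3/8\le4w/\sigma$. This proves (a).

Let $\psi=\phi(x)-\phi(y)$ and $v=V_t^{-1}\psi/s^2$. Then $\langle v,\psi\rangle=1$ and $\langle v,V_tv\rangle=s^{-2}$. The density of $D$ is
$$p(z)\propto\int_{\psi^\perp}e^{-U(\theta+zv)}\,d\theta.$$
Each function $z\mapsto z^2/(2s^2)-U(\theta+zv)$ is convex. By Hölder's inequality, integrals of log-convex functions are log-convex. Hence $p(z)e^{z^2/(2s^2)}$ is log-convex. In particular,
$$p(z+u)+p(z-u)\ge2p(z)e^{-u^2/(2s^2)}.$$
Integrating over $u>0$ proves (b).

Finally, let $F(u)=\mathbf E_t(D+u)^+=\int_0^\infty z\,p(z-u)\,dz$. By the same integration argument, $F(u)e^{u^2/(2s^2)}$ is log-convex. Since $F(s)\le F(0)+s$,
$$F(s/\ell)\le F(0)^{1-1/\ell}\big(\sqrt e\,F(s)\big)^{1/\ell}\le(F(0)+\delta)\big(\sqrt e\,(1+s/\delta)\big)^{1/\ell}.$$
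The last factor is bounded because $s\le C$ and $\delta=e^{-4\ell}$. This proves (c). ∎

The next two lemmas describe the near-optimal sets
$$\mathcal N(\epsilon)=\{x\in\mathbb X:f(x)\ge f^*-\epsilon\}.$$

**Lemma B.2.** *Let $Z_1,\dots,Z_N$, with $N\le n^C$, be independent normal variables with unit variance and arbitrary means. With probability at least $1-2\delta^7$, at most $C\ell$ of them are within $1/\ell$ of their maximum.*

*Proof.* We may assume $N>28\ell$. Choose $u$ with $\sum_j\mathbf P(Z_j>u)=28\ell$. Then $\mathbf P(\max_jZ_j\le u)\le e^{-28\ell}=\delta^7$.

The standard normal hazard rate at $z$ is at most $z^++1$. Treating $z\le\ell+1$ and $z>\ell+1$ separately, we find that the normal tail function satisfies
$$\bar\Phi(z-1/\ell)\le e^3\bar\Phi(z)+e^{-\ell^2/2}.$$
The expected number of variables exceeding $u-1/\ell$ is therefore at most $28e^3\ell+1$. By Chernoff's bound, this number exceeds $C\ell$ with probability at most $\delta^7$. ∎

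**Lemma B.3.** *There is an event $\mathcal G$, determined by $f$, with $\mathbf P(\mathcal G^c)\le2\delta^6$. On it, $f^*-\max_{\mathbb X'}f\le\delta$, and the following hold for all $\epsilon\ge\delta$ and $M\ge\ell$.*

*(a) The set $\phi(\mathcal N(\epsilon))$ is within distance $\epsilon/M$ of a subspace of dimension at most $M^C$.*

*(b) For every history and every $x_0$, the set $\{x\in\mathcal N(\epsilon):s_t(x,x_0)\le\epsilon\}$ has a partition into at most $M^C$ sets of $s_t$-diameter at most $\epsilon/M$.*

*Proof.* By (5), the grid condition fails with probability at most $\delta^6$. We first show that, outside another event of probability at most $\delta^6$, the following holds for all $\epsilon\ge\delta$ and $M\ge\ell$.

> $(*)$ At most $M^C$ cubes cover $\mathcal N(\epsilon)$. On each, $\phi$ is within $\epsilon/(3M)$ of an $\mathcal H$-valued polynomial of degree at most $M^C$.

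*Squared exponential priors.* On the unit cube, the degree-$p$ Taylor polynomial of $x\mapsto e^{i\omega\cdot x}$ has error in $L^2(S)$ at most
$$\frac{d^{(p+1)/2}}{(p+1)!}\Big(\int|\omega|^{2p+2}S\Big)^{1/2}\le C2^{-p}.$$
Taking $p=\lceil C\log(M/\delta)\rceil$ proves $(*)$ with a single cube.

*Matérn priors.* Fix $\chi\in C_c^\infty((-1,2)^d)$ equal to one on $[0,1]^d$. For $h\le1$, consider the cubes $Q_j=h(j+[0,1]^d)$, $j\in\mathbb Z^d$, that meet $\mathbb X$. Split them into $3^d$ classes according to $j\bmod3$. Within one class, the functions $\chi_j(x)=\chi(x/h-j)$ have disjoint supports, and
$$\Big\|\sum_ja_j\chi_j\Big\|^2\le C_0^2h^{-2\nu}\sum_ja_j^2.\tag{7}$$
Indeed, the norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+d/2$. Before scaling by $h$, bound this by an integer-order Sobolev norm and use the disjoint supports. Scaling multiplies the squared norm of order $\nu+d/2$ by at most $h^{-2\nu}$.

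Let $\eta=h^\nu/C_0$. By (7), the map $a\mapsto\eta\sum_ja_j\chi_j$ is a contraction into $\mathcal H$, and hence so is its adjoint. Therefore $k(x,y)-\eta^2\sum_j\chi_j(x)\chi_j(y)$ is positive semidefinite. In distribution, we can write
$$f=f_0+\eta\sum_j\xi_j\chi_j,$$
where the $\xi_j$ are independent standard normals, independent of the continuous GP $f_0$. Given $f_0$, the maxima of $f$ over the sets $Q_j\cap\mathbb X$ in this class are independent normals with variance $\eta^2$.

For dyadic $\epsilon\ge\delta$, choose $h=(C_0\epsilon\ell)^{1/\nu}$, so that $\epsilon/\eta=1/\ell$. If $h\le1$, Lemma B.2 shows that at most $C\ell$ cubes in the class meet $\mathcal N(\epsilon)$, except with probability $2\delta^7$. There are $O(\ell)$ such choices of $\epsilon$ and class, so the total failure probability is at most $\delta^6$. If $h>1$, use the unit cube. After rounding $\epsilon$ upward, every $\mathcal N(\epsilon)$ with $\epsilon\ge\delta$ is covered by $C\ell$ cubes of side at most $\min\{1,C(\epsilon\ell)^{1/\nu}\}$.

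On any cube of side $h'\le1$, approximate $e^{i\omega\cdot x}$ by zero when $|\omega|>1/h'$. Otherwise, use its Taylor polynomial of degree $p=\lceil\nu\rceil$ about a corner. The squared error is at most
$$\int_{|\omega|>1/h'}S+C(h')^{2p+2}\int_{|\omega|\le1/h'}|\omega|^{2p+2}S\le C(h')^{2\nu}.$$
Subdividing each covering cube into $\lceil C(M\ell)^{1/\nu}\rceil^d$ equal cubes proves $(*)$.

*Consequences of $(*)$.* The span of all the polynomial coefficients proves (a).

For (b), fix one cube and its polynomial $P$. The polynomial $V_t^{-1/2}(P(x)-\phi(x_0))$ takes values in a space of dimension $\kappa\le M^C$. Let $g_1,\dots,g_\kappa$ be its coordinates in an orthonormal basis. Since $V_t^{-1/2}$ is a contraction, $|g_i|\le2\epsilon$ at the points of this cube that we must partition.

Classify these points by the signs of all $g_i-a$, where $a$ ranges over the multiples of $\epsilon/(3M\kappa)$ in $[-3\epsilon,3\epsilon]$. By (F3), there are at most $M^C$ classes. Within a class, the vectors $(g_i(x))_i$ are within $\epsilon/(3M)$ of each other. Adding the two approximation errors bounds the $s_t$-diameter by $\epsilon/M$. ∎

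We can now replace the factor $K-1$ of the finite case by a power of $\Lambda_t$.

**Lemma B.4.** *For $t\le n$, there is $\zeta_t\ge0$, known at time $t$, such that*
$$\rho_t\le\Lambda_t^C(G_t+\delta)+\zeta_t,\qquad\mathbf E\zeta_t\le C\delta^3.$$

*Proof.* Fix the history. Write $\Lambda=\Lambda_t$, $\mathbb X''=\mathbb X'\cup\{\hat x_t\}$, and $D(x)=f(x)-f(\hat x_t)$. Let $\mathcal C_t$ be the event that
$$|f(x)-f(y)-\mu_t(x)+\mu_t(y)|\le\Lambda s_t(x,y)\quad\text{for all }x,y\in\mathbb X''.$$
Lemma B.1(a) gives $\mathbf P_t(\mathcal C_t^c)\le n^Ce^{1-\ell^2}\le\delta^6$.

For each of the $O(\ell)$ dyadic numbers $s\in[\delta,C]$, define
$$A_s=\{x\in\mathbb X'':s/2<s_t(x,\hat x_t)\le s,\ \ \mu_t(x)\ge\mu_t(\hat x_t)-\Lambda s\}.$$
Let $M=8\Lambda^2\ell$. Call $s$ *simple* if $A_s$ has a partition into at most $M^C$ sets of $s_t$-diameter at most $s/(2\Lambda\ell)$, where $C$ is the constant of Lemma B.3(b). This property depends only on the history.

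For each simple $s$, fix such a partition and select a point of largest posterior mean from each part. The set $\mathbb Y$ of selected points depends only on the history, and $|\mathbb Y|\le\Lambda^C$.

Suppose $\mathcal G\cap\mathcal C_t$ occurs, and let $\tilde x$ maximize $f$ on $\mathbb X''$. Then
$$0\le D(\tilde x)\le\mu_t(\tilde x)-\mu_t(\hat x_t)+\Lambda s_t(\tilde x,\hat x_t).$$
If $s_t(\tilde x,\hat x_t)\le\delta$, this gives $D(\tilde x)\le\Lambda\delta$. Otherwise, it shows that $\tilde x\in A_s$ for some $s$, and that $D(\tilde x)\le\Lambda s$.

In the latter case, every $x\in A_s$ has $D(x)\ge-2\Lambda s$, and hence $f^*-f(x)\le\delta+3\Lambda s\le4\Lambda s$. Lemma B.3(b) with $\epsilon=4\Lambda s$ shows that $s$ is simple. Let $y$ be the point selected from the part containing $\tilde x$. Since $\mu_t(y)\ge\mu_t(\tilde x)$,
$$D(\tilde x)\le D(y)+\frac s{2\ell}\le D(y)+\frac{s_t(y,\hat x_t)}\ell.$$

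In both cases, on $\mathcal G\cap\mathcal C_t$,
$$f^*-f(\hat x_t)\le2\Lambda\delta+\sum_{y\in\mathbb Y}\Big(D(y)+\frac{s_t(y,\hat x_t)}\ell\Big)^+.$$
By Lemmas B.1(c) and A.1(a), each summand has posterior expectation at most $C(G_t+\delta)$. The claim follows with $\zeta_t=\mathbf E_t[2\|f\|_\infty\mathbf 1_{(\mathcal G\cap\mathcal C_t)^c}]$, whose expectation is at most $C\delta^3$ by Cauchy–Schwarz. ∎

From now on, queries maximize qEUBO. Call round $t$ *active* if $G_t\ge\delta$ and $\zeta_t\le\delta$. We have $\mathbf P(\zeta_t>\delta)\le C\delta^2$ and $\mathbf E\rho_t^2\le C$. Applying Cauchy–Schwarz on $\{\zeta_t>\delta\}$, and Lemma B.4 with (6) on $\{G_t<\delta\}$, gives
$$\mathbf E[\rho_t\mathbf 1\{t\text{ inactive}\}]\le\ell^C\delta.\tag{8}$$

Let $J_t$ consist of the point $y_t$ from Lemma A.1 and all entries $x$ of $X_{t+1}$ with $\mathbf E_t(f(x)-f(y_t))^+\ge e^{-\ell^2/2}$. Define
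$$\Delta_t=\sum_{x\in J_t}(f^*-f(x)),\qquad w_t=\max_{x\in J_t}s_t(x,y_t),$$
and let $z_t$ attain this maximum.

**Lemma B.5.** *There is a constant $C_1\ge1$ such that, with $\Gamma_t=\Lambda_t^{C_1}$, every active round satisfies $\rho_t\le\mathbf E_t\Delta_t\le\Gamma_tw_t$.*

*Proof.* The first inequality holds because $\mu_t(y_t)\le\mu_t(\hat x_t)$.

Since $\delta/q\ge e^{-\ell^2/2}$, the entry $z$ of Lemma A.1(b) belongs to $J_t$. The variable $f(z)-f(y_t)$ has nonpositive posterior mean, so its expected positive part is at most its standard deviation. Lemmas A.1(b) and B.1(a) give
$$G_t+\mu_t(\hat x_t)-\mu_t(y_t)\le q\beta_tw_t.$$
As the round is active, Lemma B.4 then yields $\rho_t\le\Lambda_t^Cw_t$.

Let $x\in J_t\setminus\{y_t\}$, and let $\sigma$ be the posterior standard deviation of $f(x)-f(y_t)$. If $\mu_t(y_t)-\mu_t(x)>\ell^2\sigma$, integrating the tail bound would give
$$\mathbf E_t(f(x)-f(y_t))^+\le\sigma e^{1-\ell^2}<e^{-\ell^2/2},$$
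contradicting $x\in J_t$. Thus $\mu_t(y_t)-\mu_t(x)\le\Lambda_tw_t$. Finally, sum the identity
$$\mathbf E_t[f^*-f(x)]=\rho_t+\big(\mu_t(\hat x_t)-\mu_t(y_t)\big)+\big(\mu_t(y_t)-\mu_t(x)\big)$$
over the at most $q$ points of $J_t$. ∎

**Lemma B.6.** *We have $\sum_{t<n}\mathbf E[\Delta_t\mathbf 1\{t\text{ active}\}]\le\sqrt n\,\ell^C$.*

*Proof.* Let $T$ be the set of active $t<n$ with $\Delta_t\le2\Gamma_tw_t$, and let $\Gamma=\max_{t<n}\Gamma_t$. By Lemma B.5 and Markov's inequality, an active round belongs to $T$ with posterior probability at least $1/2$. Since $\Gamma_tw_t$ is known at time $t$, the sum in the statement is at most
$$2\,\mathbf E\Big[\Gamma\sum_{t\in T}w_t\Big].\tag{9}$$

Work on $\mathcal G$. For dyadic $s\in[1/n,C]$, let $T_s=\{t\in T:s/2<w_t\le s\}$. For $t\in T_s$, both $y_t$ and $z_t$ belong to $\mathcal N(2\Gamma s)$. Lemma B.3(a) with $M=4\Gamma\ell$ places all the vectors $\psi_t=\phi(y_t)-\phi(z_t)$, $t\in T_s$, within $s/\ell$ of a subspace of dimension $\kappa\le\Gamma^C$.

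By orthogonal projection, their Gram matrix is $A+B$, with $A$ and $B$ positive semidefinite and
$$\operatorname{rank}A\le\kappa,\qquad\operatorname{tr}A\le Cn,\qquad\operatorname{tr}B\le|T_s|s^2/\ell^2.$$
Also, $V_t\succeq I+\sum_{m\in T_s,\,m<t}\psi_m\otimes\psi_m$. The rank-one determinant identity therefore gives
$$c|T_s|s^2\le\sum_{t\in T_s}\log(1+w_t^2)\le\log\det(I+A+B)\le\kappa\log(1+Cn)+\frac{|T_s|s^2}{\ell^2}.$$
For large $n$, the last term is absorbed on the left, so $|T_s|s^2\le\Gamma^C$.

There are $O(\ell)$ scales, and rounds with $w_t\le1/n$ contribute at most $1/n$ to $\sum w_t^2$. Thus $\sum_{t\in T}w_t^2\le\Gamma^C$, and Cauchy–Schwarz gives $\sum_{t\in T}w_t\le\sqrt n\,\Gamma^C$ on $\mathcal G$.

Outside $\mathcal G$, this sum is at most $Cn$. By (6) and Cauchy–Schwarz, (9) is at most $\sqrt n\,\ell^C+n\ell^C\delta^3$. ∎

**Theorem B.1 (Theorem 3).** *Under qEUBO, $nR_n\le\sum_{t<n}R_t\le\sqrt n\,\ell^C$.*

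*Proof.* The first inequality holds because $R_t$ is nonincreasing. For the second, Lemmas B.5 and B.6 bound the contribution of active rounds, and (8) bounds the rest. ∎

### B.2 Proof of Theorem 4

For smooth priors, we show that comparisons between nearby points cannot locate the maximizer quickly. Let $x_c$ be the center of the cube, let $e_1$ be the first coordinate vector, and set
$$I_t=1+\sum_{m\le t}\operatorname{diam}(X_m)^2.$$

**Lemma B.7.** *Suppose the prior is squared exponential, or Matérn with $\nu>2$. There is an event $\mathcal E$ of positive probability, not depending on $n$, on which $f$ has a unique maximizer $x^*$ and*
$$f^*-f(x)\ge\tfrac12|x-x^*|^2\quad\text{for all }x.\tag{10}$$
*Moreover, for any point $x$ known at time $t$, any $\bar I\ge1$, and any $0<u\le1/2$,*
$$\mathbf P(\mathcal E,\ I_t\le\bar I,\ |x-x^*|\le u)\le Cu\sqrt{\bar I}.\tag{11}$$

*Proof.* Here $S$ has a finite moment of order greater than four, so $f$ is almost surely $C^2$. Define
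$$v_0(x)=\int_{|\omega|\le1/\sqrt d}\cos(\omega\cdot(x-x_c))\,d\omega.$$
Both $v_0$ and $v=\partial_1v_0$ have bounded, compactly supported Fourier transforms, so they belong to $\mathcal H$. On the cube, $\nabla^2v_0\preceq-cI$, and $v_0$ is maximized at $x_c$.

Let $\mathcal E$ be the event that $-HI\preceq\nabla^2f\preceq-I$ on the cube and that the maximizer is interior. Some ball in $C^2$ has positive prior probability. Adding a large multiple of $v_0$ moves this ball into $\mathcal E$, for a suitable constant $H$. Thus $\mathbf P(\mathcal E)>0$ by (F4). Taylor's theorem gives (10), and also $f^*-f(x)\le H|x-x^*|^2/2$, on $\mathcal E$.

Choose $x'=x\pm ue_1$ in the cube. The function $v$ is Lipschitz, so $\langle v,V_tv\rangle\le CI_t$. Also $|v(x')-v(x)|\ge cu$. Cauchy–Schwarz gives $s_t(x,x')\ge cu/\sqrt{I_t}$.

On $\mathcal E\cap\{|x-x^*|\le u\}$, we have $|f(x')-f(x)|\le2Hu^2$. By Lemma B.1(b), this inequality has posterior probability at most $Cu\sqrt{I_t}$. Averaging over histories with $I_t\le\bar I$ proves (11). ∎

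**Theorem B.2 (Theorem 4).** *(a) If $\nu\le2$, every policy has $R_n\ge cn^{-1/2}\ell^{-6}$. (b) For the remaining priors, qEUBO has $R_n\ge n^{-1/2}\ell^{-C}$.*

*Proof of (a).* Define $h$ by $h^\nu=n^{-1/2}\ell^{-4}$. Split $f=f_0+g$ into independent GPs with spectral densities $S\mathbf 1\{|\omega|\le1/h\}$ and $S\mathbf 1\{|\omega|>1/h\}$. Since $\nu\le2$,
$$\operatorname{Var}g(x)\le Ch^{2\nu},\qquad\operatorname{Var}\partial_1^2f_0(x)\le Ch^{2\nu-4}\ell.$$

We use a standard consequence of Dudley's entropy bound and Gaussian concentration. If a centered GP on the cube has standard deviation at most $\sigma$, and its increments have standard deviation at most $\sigma n^C|x-y|^\alpha$, then its expected squared supremum norm is at most $C\sigma^2\ell$. This gives
$$\mathbf E\|g\|_\infty^2\le Ch^{2\nu}\ell,\qquad\mathbf E\|\partial_1^2f_0\|_\infty\le Ch^{\nu-2}\ell.\tag{12}$$

With a fixed positive probability, $f(x_c)$ exceeds all values of $f$ outside $[1/4,3/4]^d$ by more than one. This follows from (F4) by adding a large smooth bump. By (12) and Markov's inequality, with probability at least $c$ the function $f_0$ therefore has a maximizer $x_0\in[1/4,3/4]^d$ and satisfies $\|\partial_1^2f_0\|_\infty\le Ch^{\nu-2}\ell$.

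Fix such an $f_0$. Let $u=h/\ell^2$ and $x_1=x_0+ue_1$. Since $\nabla f_0(x_0)=0$, we have $f_0(x_1)\ge\max f_0-Ch^\nu\ell^{-3}$. On the other hand,
$$\operatorname{Var}(g(x_1)-g(x_0))\ge\int_{1/h<|\omega|<2/h}4\sin^2(u\omega_1/2)S(\omega)\,d\omega\ge ch^{2\nu}\ell^{-4}.$$
Thus $\mathbf E\max\{g(x_0),g(x_1)\}\ge ch^\nu\ell^{-2}$, and
$$\mathbf E[f^*\mid f_0]-\max f_0\ge ch^\nu\ell^{-2}-Ch^\nu\ell^{-3}.$$
By (12), $\sqrt n\,\mathbf E\|g\|_\infty^2\le Ch^\nu\ell^{-3}$. Lemma A.2 now gives $R_n\ge ch^\nu\ell^{-2}$ for large $n$, as required.

*Proof of (b).* Call round $t$ *regular* if it is active and every entry of $X_{t+1}$ belongs to $J_t$. In a regular round, (10) gives $\operatorname{diam}(X_{t+1})^2\le4\Delta_t$ on $\mathcal E$.

We next show that irregular rounds are rare on $\mathcal E$. Write $X_{t+1}=(x_1,\dots,x_q)$ and $\Theta_t=f^*-\max_if(x_i)$. Suppose some $x_j$ is outside $J_t$, and let $F=\max_{i\ne j}f(x_i)\ge f(y_t)$. Replacing $x_j$ by any $x$ cannot increase qEUBO, so
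$$\mathbf E_t(f(x)-F)^+\le\mathbf E_t(f(x_j)-F)^+<e^{-\ell^2/2}.$$
Summing over the grid gives
$$\mathbf E_t\Theta_t\le\mathbf E_t\big[f^*-\max_{\mathbb X'}f\big]+|\mathbb X'|e^{-\ell^2/2}.$$
In inactive rounds, use $\mathbf E_t\Theta_t=\rho_t-G_t\le\rho_t$ instead. By (5) and (8),
$$\mathbf E[\Theta_t\mathbf 1\{t\text{ irregular}\}]\le\ell^C\delta.$$

On $\mathcal E$, either some entry is within $1/n$ of $x^*$, or $\Theta_t\ge1/(2n^2)$. Apply (11) with $\bar I=1+dn$ to the first case and Markov's inequality to the second. This yields
$$\mathbf P(\mathcal E,\ t\text{ irregular})\le Cn^{-1/2}+2n^2\ell^C\delta\le Cn^{-1/2}.$$

Every query has squared diameter at most $d$. Lemma B.6 therefore gives $\mathbf E[I_n\mathbf 1_{\mathcal E}]\le\sqrt n\,\ell^C$. Choose $\bar I=\sqrt n\,\ell^{C'}$, with $C'$ large enough that $\mathbf P(\mathcal E,\ I_n>\bar I)\le\mathbf P(\mathcal E)/4$. Then choose $u=c/\sqrt{\bar I}$ so that the right side of (11) is at most $\mathbf P(\mathcal E)/4$.

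Applying (11) to $\hat x_n$, we obtain
$$\mathbf P(\mathcal E,\ |\hat x_n-x^*|>u)\ge\mathbf P(\mathcal E)/2.$$
By (10), $R_n\ge u^2\mathbf P(\mathcal E)/4\ge n^{-1/2}\ell^{-C}$. ∎
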